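# A dimension formula for the sample complexity of qualitative features in the random coefficients model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape tests in the random coefficients model are motivated by the expectation that large features of the coefficient density are easier to detect than the density is to estimate. We determine for which features this holds, and by how much. The null hypothesis is any set of shapes that is closed under truncation, enlarged by a small fixed tolerance in values and coordinates. The level is required over a Hölder ball, and power is required at a smooth density that is positive on the test region. For a known design whose directions have a density bounded above and below, the necessary sample size is governed by one integer $\ell\in\{0,\dots,d\}$. It is the least dimension of a grid skeleton on which the density must be known in order to refute the hypothesis. The rate is parametric for $\ell=0$ and polynomially faster than pointwise estimation for $0<\ell<d/2$. It is the pointwise rate for $d/2<\ell<d$ and the sup-norm rate for $\ell=d$. The bounds match up to constants, except for a power of a logarithm when $\ell=d/2$. We compute $\ell$ for modes, bridges and holes. In the model with intercept, one Gaussian or bounded regressor makes the sample size superpolynomial in the Hölder constant whenever $\ell\ge1$.

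**Keywords:** confidence bands; ill-posed problems; minimax testing; mode detection; percolation; Radon transform; shape constraints.

## 1 Introduction

Suppose that we observe i.i.d. pairs $(\mathbf X_i,Y_i)$ satisfying
$$Y_i=\beta_{i,1}X_{i,1}+\dots+\beta_{i,d}X_{i,d},\qquad i=1,\dots,n,\tag{1.1}$$
where $d\ge2$. The coefficient vectors $\boldsymbol\beta_i$ are unobserved, are independent of the $\mathbf X_i$, and have an unknown density $g$. The model with intercept is the case $X_{i,1}=1$.

The density $g$ describes the heterogeneity of a population, and recovering it amounts to inverting a Radon transform (Beran et al., 1996; Hoderlein et al., 2010). Even for a favorable design, kernel estimators of an $s$-Hölder density converge only at the rate $n^{-s/(2s+2d-1)}$. For this reason Dunker, Eckle, Proksch and Schmidt-Hieber (2017) proposed to test for large qualitative features instead. Their multiscale test controls the error of statements about the signs of averaged directional derivatives. On a fixed scale, these averages can be estimated at the parametric rate.

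Many features of interest, including the existence of a mode, do not follow from finitely many such averages. A thin ridge can cross a valley, and a thin wall can cut a bridge, with almost no effect on any of them. It is therefore not clear which features are really cheaper than estimation.

We answer this question for general shape hypotheses. Call the *witness dimension* $\ell$ the smallest $j$ such that approximate knowledge of the density on the $j$-dimensional faces of a fine cubical grid refutes the hypothesis. Let $\delta$ be the amplitude of the feature and $L$ the Hölder constant under which the test must keep its level, and put $N=(L/\delta)^{1/s}$. Our main result is that the necessary and sufficient sample size is
$$n^*\asymp\delta^{-2}\times\begin{cases}1,&\ell=0,\\ N^{3d/2-1+\ell},&0<\ell<d/2,\\ N^{2d-1},&d/2<\ell<d,\\ N^{2d-1}\log N,&\ell=d.\end{cases}\tag{1.2}$$
For $\ell=d/2$ it is $\delta^{-2}N^{2d-1}$ up to a power of $\log N$, which we do not determine. By comparison, a kernel estimator reaches accuracy $\delta$ at one point with $\delta^{-2}N^{2d-1}$ observations.

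Formula (1.2) is proved for known designs whose directions have a density bounded above and below. It holds at every smooth alternative that is positive on the test region. The hypothesis must be closed under truncation, and it is enlarged by a small tolerance in values and coordinates. For bridges, and for modes and holes with a positive depth threshold, this tolerance can be removed.

For $d\ge3$, it follows that proving that two regions are joined by a bridge of high density is polynomially cheaper than proving that there is a mode. Among the holes in superlevel sets, a polynomial gain over estimation occurs only in degree $(d-1)/2$. We also show that one light-tailed regressor separates the case $\ell=0$ from all others by a superpolynomial factor.

The upper bounds come from confidence bands that cover the density on a slightly deformed grid skeleton. These bands do not depend on the hypothesis. For the lower bounds, we squeeze the difference between the truth and a null shape into a thin set of dimension $d-\ell$ and hide this set by a random homeomorphism.

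We now turn to related work. Donoho (1988) obtained lower confidence bounds for the number of modes of a univariate density. Multiscale shape inference was developed by Dümbgen and Walther (2008), Schmidt-Hieber et al. (2013) and Eckle et al. (2016). Topological features are commonly inferred from sup-norm bounds (Bubenik et al., 2009; Fasy et al., 2014), and the sup-norm rate is minimax for a whole persistence diagram (Henneuse, 2024). Thin bridges appear as an obstacle to clustering in Chaudhuri and Dasgupta (2010). Estimation rates in (1.1) under lighter design tails are due to Holzmann and Meister (2020) and Gaillac and Gautier (2022). We know of no earlier classification of features by their cost.

Several ideas in the proofs come from elsewhere. Ordinary confidence bands cannot adapt to smoothness (Low, 1997), and giving up coverage on part of the domain is a known remedy (Cai et al., 2014). Quadratic statistics and the second moment method are standard (Ingster and Suslina, 2003). Pushing sets towards a grid skeleton is classical (Federer and Fleming, 1960). Lemma B.2 adapts the Lipschitz percolation argument of Dirr et al. (2010). Our random homeomorphism is a relative of the unpredictable paths of Benjamini et al. (1998), which Arias-Castro et al. (2008) used to study the detection of paths in noise; see also Chatterjee and Zeitouni (2018).

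Section 2 collects the facts about the Radon transform that we need. Section 3 contains the main results, and Section 4 applies them. All proofs are in the appendices.

*Notation.* We write $|x|$ for the maximum norm and $\|x\|$ for the Euclidean norm. Distances, Lipschitz constants and the closed $r$-neighborhood $A_r$ of a set $A$ refer to the maximum norm. We put $K_r=r^{-d}K(\cdot/r)$ and $\mathcal F\varphi(\xi)=\int\varphi(x)e^{-i\langle\xi,x\rangle}dx$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ never depend on $n$, $\delta$ or $L$.

## 2 The model as an inverse problem

Let $S=Y/\|\mathbf X\|$ and $\Theta=\mathbf X/\|\mathbf X\|$, both multiplied by one independent random sign. Given $\Theta=\theta$, the variable $S$ has density $Rg(\cdot,\theta)$. Here $Rg(t,\theta)$ is the integral of $g$ over the hyperplane $\langle x,\theta\rangle=t$. Likelihood ratios depend on the data only through $(S,\Theta)$.

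**Assumption 1.** The law of $\Theta$ has a known density $f_\Theta$ on the sphere that is bounded above and bounded away from zero.

This is the mildly ill-posed regime of Dunker et al. (2017), except that they also estimate $f_\Theta$. It includes Cauchy regressors in the model with intercept and nondegenerate Gaussian regressors in the model without intercept.

Fix $s>0$, $M\ge1$ and a compact box $\Pi$, and let $b=\lceil s\rceil$. The class $\mathcal C(s,L)$ consists of the densities that are supported in $\Pi$, are bounded by $M+1$, and have derivatives of order $b-1$ that are $(s-b+1)$-Hölder with constant $L$. Put $\kappa=d-1$. For $\varphi\in C_c^\infty(\mathbb R^d)$ define
$$T\varphi=\frac1{2(2\pi)^df_\Theta(\Theta)}\int_{\mathbb R}|t|^{d-1}\mathcal F\varphi(t\Theta)\,e^{itS}\,dt .$$

**Lemma 2.1.** *Work under Assumption 1 and let $g\in\mathcal C(s,L)$. Then $\mathbb E_gT\varphi=\int\varphi g$. Moreover, fix $K\in C_c^\infty$, let $0<w\le r\le1$, and let $\varphi=\sum_{z\in\mathbb Z^d}c_zK_r(x+wz-\cdot)$ be a finite sum. Then*

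*(i) $\mathbb E_g(T\varphi)^2\lesssim w^{-\kappa-d}\sum_zc_z^2$;*

*(ii) $|T\varphi|\lesssim w^{-\kappa-d}$, provided that $|c_z|\le1$ and at most $1/w$ of the $c_z$ are nonzero.*

**Lemma 2.2.** *Work under Assumption 1. Let the density $g$ be bounded away from zero on a neighborhood of a compact set $A$. For smooth $p,p'$ supported in $A$, put*
$$\mathcal I(p,p')=\iint\frac{Rp\,Rp'}{Rg}\,f_\Theta\,dt\,d\theta .$$
*Then $\mathcal I(p,p)\lesssim\int\|\xi\|^{-\kappa}|\mathcal Fp(\xi)|^2d\xi$. If $p$ is random, $g+p$ is a density and $p'$ is an independent copy of $p$, then*
$$1+\chi^2\big(\mathbb E\,\mathbb P_{g+p}^n,\ \mathbb P_g^n\big)=\mathbb E\big(1+\mathcal I(p,p')\big)^n .$$

Theorems 3.1 and 3.2 use the model only through these two lemmas. If the $\boldsymbol\beta_i$ are observed directly, the lemmas hold with $\kappa=0$, $T\varphi=\varphi(\boldsymbol\beta)$ and $\mathcal I(p,p')=\int pp'/g$. Both theorems therefore also apply to ordinary density estimation, with $\kappa=0$.

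## 3 The sample complexity of qualitative features

### 3.1 Shape hypotheses and their witness dimension

Let the test region $\Omega$ be a compact box with nonempty interior. A *shape hypothesis* is a set $\mathcal H\subset C(\Omega)$, and a feature is certified by rejecting $\mathcal H$.

An *$\varepsilon$-deformation* is a homeomorphism $\Phi$ of $\mathbb R^d$ with $|\Phi(x)-x|\le\varepsilon$ for all $x$. We enlarge $\mathcal H$ to
$$\mathcal H^\varepsilon=\big\{G\in C(\mathbb R^d):\ |G\circ\Phi-u|\le\varepsilon\text{ on }\Omega\text{ for some }u\in\mathcal H\text{ and some }\varepsilon\text{-deformation }\Phi\big\}.$$
Rejecting $\mathcal H^\varepsilon$ means that the feature survives small distortions of the values and of the coordinates.

For the topological features in Section 4, this only changes thresholds and regions slightly. For a rigid constraint, such as monotonicity along the lines in one fixed direction, $\mathcal H^\varepsilon$ can be much larger than $\mathcal H$. Our lower bounds then concern only the enlarged hypothesis.

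For $\eta\in\{1,\frac12,\frac14,\dots\}$, the $j$-skeleton of the grid of mesh $\eta$ is
$$\Sigma_j(\eta)=\{x\in\mathbb R^d:\ \text{at least }d-j\text{ coordinates of }x\text{ lie in }\eta\mathbb Z\}.$$

**Definition.** Let $f$ be continuous with compact support. Dimension $j$ *refutes* $\mathcal H$ at $f$ if, for some $\eta$,
$$\text{no }G\in\mathcal H^\eta\text{ satisfies }|G-f|\le\eta\text{ on }\Sigma_j(\eta).\tag{3.1}$$
The *witness dimension* $\ell=\ell(f,\mathcal H)$ is the least such $j$.

Property (3.1) persists when $\eta$ decreases or $j$ increases. If $f|_\Omega$ is not in the uniform closure of $\mathcal H$, then dimension $d$ refutes $\mathcal H$ by uniform continuity. In that case $\ell\in\{0,\dots,d\}$.

### 3.2 Assumptions on the densities

**Assumption 2.** The densities $f$ and $f_0$ are infinitely differentiable, supported in $\Pi$, bounded by $M$ and positive on $\Omega$. The set $\mathcal H$ is nonempty and closed under the truncation $u\mapsto(u\wedge M)\vee0$. Its uniform closure does not contain $f|_\Omega$.

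For $\delta\in(0,1]$ the true density is
$$g_\delta=(1-\delta)f_0+\delta f .$$
The *profile* of a density $g$ is $G=(g-(1-\delta)f_0)/\delta$, so $g_\delta$ has profile $f$. This covers two regimes:

- For $\delta=1$, the background $f_0$ disappears and $G=g$. The feature is fixed, and we ask how the sample size grows with $L$.
- For $\delta\to0$ and $f_0$ constant near $\Omega$, the feature has fixed width and amplitude of order $\delta$.

Fix $\alpha\in(0,1/2)$. Let $n^*=n^*(\delta,L)$ be the least $n\ge1$ for which some test of
$$H_0:\quad g\in\mathcal C(s,L)\text{ and the profile of }g\text{ lies in }\mathcal H^\varepsilon\tag{3.2}$$
has level $\alpha$ and power at least $1-\alpha$ at $g_\delta$.

### 3.3 Asymptotic properties

Recall that $N=(L/\delta)^{1/s}$, and define
$$\psi_j(N)=\begin{cases}1,&j=0,\\N^{\kappa+d/2+j},&1\le j\le d/2,\\N^{\kappa+d},&d/2<j<d,\\N^{\kappa+d}\log N,&j=d.\end{cases}$$

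**Theorem 3.1.** *Work under Assumptions 1 and 2, and let $\ell=\ell(f,\mathcal H)$. For every sufficiently small $\varepsilon>0$ there are $c,C,L_0>0$ such that the following holds for all $\delta\in(0,1]$ and $L\ge L_0$. If $\ell\ne d/2$, then*
$$c\,\delta^{-2}\psi_\ell(N)\le n^*\le C\,\delta^{-2}\psi_\ell(N).$$
*If $\ell=d/2$, the same holds with the lower bound divided by $(\log N)^{(d+1)/2}$.*

The constants depend on $f$, $\mathcal H$, $\varepsilon$ and the other fixed quantities. The lower bound applies even to tests that know $f$. The test that attains the upper bound needs only a mesh $\eta$ for which (3.1) holds.

For fixed $L$ and $\ell\neq d/2$, the smallest detectable amplitude in the four cases of (1.2) is therefore of order
$$n^{-1/2},\qquad n^{-\frac{s}{2s+3d/2-1+\ell}},\qquad n^{-\frac s{2s+2d-1}},\qquad\Big(\frac{\log n}n\Big)^{\frac s{2s+2d-1}} .$$

### 3.4 Construction of the test

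For $\ell=0$, local averages on a fixed scale suffice; see Appendix B.3. Now let $1\le j\le d$ and $0<\varepsilon\le\eta/(32d)$. We measure errors by
$$D_j(g,\widehat g)=\inf_\Psi\ \sup_{x\in\Psi(\Sigma_j(\eta))}|g(x)-\widehat g(x)|,$$
where $\Psi$ ranges over the $\varepsilon$-deformations.

Take a smooth kernel $K$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,4(b+d)$. With a small constant $c_1=c_1(d,s,K,\varepsilon)\le1$, set
$$w=c_1/N,\qquad H=w^{1/4},\qquad\tau=c_1\delta .$$
The fine structure of $g$ is recorded by
$$\Delta_z=(K_w-K_H)*g\,(wz),\qquad z\in I=\{z\in\mathbb Z^d:wz\in\Pi_1\}.$$
Sample means of $T\varphi$ give unbiased estimators $\widehat\Delta_z$ of $\Delta_z$ and $\widehat g(x)$ of $K_H*g(x)$. We put $\widehat g=0$ outside $\Pi_1$. Let $\widehat\Delta_z'$ and $\widehat\Delta_z''$ be the estimators computed from the two halves of the sample.

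A *$k$-chain* is a sequence of distinct sites $z_1,\dots,z_k\in I$ with $\sum_i|z_{i+1}-z_i|\le24bk$. The procedure *reports* $\widehat g$ if the relevant condition below holds, and abstains otherwise.

- For $j\le d/2$, the condition is
$$\sum_{z\in I}\widehat\Delta_z'\widehat\Delta_z''\le\frac{t_j}2,\qquad\text{where }t_j=2^{-d}\tau^2\Big(\frac\varepsilon{2bw}\Big)^{d-j}.$$
- For $j>d/2$, the condition is that $k^{-1}\sum_i|\widehat\Delta_{z_i}|\le\tau/2$ for every $k$-chain. Here $k=\lceil\log(1/w)\rceil$ if $j<d$, and $k=1$ if $j=d$.

**Theorem 3.2.** *Work under Assumption 1, and let $f,f_0$ be as in Assumption 2. There are $C,L_0$ such that, for $\delta\in(0,1]$, $L\ge L_0$ and $n\ge C\delta^{-2}\psi_j(N)$:*

*(i) for every $g\in\mathcal C(s,L)$, the probability that $\widehat g$ is reported and $D_j(g,\widehat g)>\varepsilon\delta$ is at most $\alpha$;*

*(ii) under $g_\delta$, with probability at least $1-\alpha$, the estimator $\widehat g$ is reported and $\|\widehat g-g_\delta\|_\infty\le\varepsilon\delta$.*

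The test rejects (3.2) if $\widehat g$ is reported and $\inf_{g\in H_0}D_j(g,\widehat g)>\varepsilon\delta$. By (i), it can be applied to any number of hypotheses at once with familywise level $\alpha$.

### 3.5 Light-tailed designs

In the model with intercept, Assumption 1 fails for Gaussian or bounded regressors. The witness dimension still determines whether the cost of a fixed feature stays bounded as $L$ grows.

**Theorem 3.3.** *Consider the model with intercept and a known design. Let Assumption 2 hold, let $\delta=1$, and let $\varepsilon>0$ be sufficiently small.*

*(i) If $\ell=0$ and the support of $(X_2,\dots,X_d)$ has nonempty interior, then $n^*$ is bounded in $L$.*

*(ii) If $\ell\ge1$ and $\mathbb P(|X_2|>x)\le Ce^{-cx^\gamma}$ for some $\gamma>0$, then $\log n^*\gtrsim N^{\gamma/(\gamma+1)}$ for large $L$. If $\ell\ge1$ and $X_2$ is bounded, then $\log n^*\gtrsim N$ for large $L$.*

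## 4 Application to modes, bridges and holes

Let $U$ be the interior of $\Omega$. The largest prominence of a mode of $u$ in $U$ is
$$P_0(u)=\sup\big\{\max_{\overline V}u-\max_{\partial V}u:\ V\text{ open and nonempty},\ \overline V\subset U\big\}.$$
For $1\le k\le d-2$, the largest depth of a $k$-dimensional hole is
$$P_k(u)=\sup\big\{\min_Zu-\max_{Z'}u\big\}.$$
This supremum runs over disjoint singular cycles $Z,Z'$ in $U$, with coefficients modulo 2, that have dimensions $k$ and $d-k-1$ and linking number one. If $P_k(u)>t>0$, some superlevel set contains a $k$-cycle that still does not bound after the level is lowered by $t$.

**Proposition 4.1.** *Let $f$ be as in Assumption 2 and let $t,\lambda>0$. Each of the following hypotheses satisfies Assumption 2 and has the stated witness dimension.*

*(a) Nonconvexity. Let $\mathcal H$ consist of the functions with convex superlevel sets, and suppose $f|_\Omega\notin\mathcal H$. Then $\ell=0$.*

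*(b) Bridges. Let $A,A'\subset U$ be open balls with disjoint closures. Let $\mathcal H$ consist of the $u$ for which no path in $U\cap\{u>\lambda\}$ joins $A$ to $A'$, and suppose $f|_\Omega\notin\mathcal H$. Then $\ell=1$.*

*(c) Holes. Let $1\le k\le d-2$, $\mathcal H=\{P_k\le t\}$ and $P_k(f)>t$. Then $\ell=\max(k,d-k-1)$.*

*(d) Modes. Let $\mathcal H=\{P_0\le t\}$ and $P_0(f)>t$. Then $\ell=d-1$.*

*(e) Absence of modes. Let $\mathcal H=\{u:0\le u\le M,\ P_0(u)\ge t\}$ and $P_0(f)<t\le M$. Then $\ell=d$.*

**Corollary 4.2.** *In cases (b), (c) and (d), the conclusions of Theorem 3.1 and Theorem 3.3(ii) also hold for $\varepsilon=0$, that is, for $\mathcal H$ itself.*

For example, if $f_0$ is constant near $\Omega$, the null hypothesis in (d) simply says that $g$ has no mode of prominence above $t\delta$.

The consumer demand model of Dunker et al. (2017) has $d=3$. In this dimension, under Assumption 1 and for fixed $L$, the smallest detectable amplitudes are as follows.

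| Feature | $\ell$ | Amplitude |
|---|---|---|
| nonconvex superlevel set | 0 | $n^{-1/2}$ |
| bridge or loop | 1 | $n^{-s/(2s+9/2)}$ |
| mode | 2 | $n^{-s/(2s+5)}$ |
| absence of modes | 3 | $(\log n/n)^{s/(2s+5)}$ |

For general $d\ge3$, a bridge costs $\delta^{-2}N^{3d/2}$ observations and a mode costs $\delta^{-2}N^{2d-1}$. A hole has $\ell<d/2$ only if $d$ is odd and $k=(d-1)/2$. It then costs $\delta^{-2}N^{2d-3/2}$.

---

Throughout the appendices, $\omega$ is the modulus of continuity of $f$. Since $N\ge L_0^{1/s}$, we may assume that $N$ is large. We repeatedly use that $\mathrm{id}+v$ is a homeomorphism of $\mathbb R^d$ whenever $v$ has Lipschitz constant below one.

## A Proofs related to the Radon transform

*Proof of Lemma 2.1.* Since $S=\langle\boldsymbol\beta,\Theta\rangle$, Fourier inversion in polar coordinates gives $\mathbb E[T\varphi\mid\boldsymbol\beta]=\varphi(\boldsymbol\beta)$. The functions $Rg$ are uniformly bounded over $\mathcal C(s,L)$. Plancherel's identity in $t$ therefore yields
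$$\mathbb E_g(T\varphi)^2\lesssim\int\|\xi\|^\kappa|\mathcal F\varphi|^2d\xi\lesssim r^{-\kappa}\sum_{\nu_1+\dots+\nu_d\le d}\big\|r^{\nu_1+\dots+\nu_d}\partial^\nu\varphi\big\|_2^2 .$$
Each function in this sum has the form of $\varphi$, with $K$ replaced by a derivative. We have $\sum_z|K_r(y+wz)|\lesssim w^{-d}$ for all $y$, and $\int|K_r|\lesssim1$. By the Cauchy–Schwarz inequality, $\|\varphi\|_2^2\lesssim w^{-d}\sum c_z^2$. This proves (i).

Each term of $\varphi$ contributes at most $Cr^{-d}$ to $|T\varphi|$, and $\kappa\ge1$. This proves (ii). Under direct observation, (ii) follows instead from the bound on $\sum_z|K_r(y+wz)|$. ∎

*Proof of Lemma 2.2.* The function $Rg$ is bounded below on the hyperplanes that meet $A$. The Fourier transform of $Rp(\cdot,\theta)$ is $t\mapsto\mathcal Fp(t\theta)$. Plancherel's identity and polar coordinates now give the inequality. For one observation, the likelihood ratios of $g+p$ and $g+p'$ have inner product $1+\mathcal I(p,p')$ in $L^2(\mathbb P_g)$. The identity follows by independence and Fubini's theorem. ∎

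## B Proofs of the upper bounds

### B.1 Moving the skeleton away from the bad sites

Let $\mathcal B=\{z\in I:|\Delta_z|>\tau\}$, and let $E$ be the union of the cubes $wz+[-bw,bw]^d$ over $z\in\mathcal B$.

The residual $g-K_H*g$ has Hölder constant at most $CL$. At each point $wz$ it differs from $\Delta_z$ by at most $CLw^s$, where $\Delta_z=0$ for $z\notin I$. Within distance $bw$ of any $x$, it differs from its Taylor polynomial at $x$ by at most $CLw^s$. Apply Lagrange interpolation to this polynomial on a block of $b^d$ lattice points near $x$. For $c_1$ small, this gives
$$|g-K_H*g|\le C(\tau+Lw^s)\le\varepsilon\delta/2\qquad\text{outside }E.\tag{B.1}$$

**Lemma B.1.** *Let $j\le d/2$. If $\sum_z\Delta_z^2<t_j$, then $y+\Sigma_j(\eta)$ misses $E$ for some $y\in[0,\varepsilon]^d$.*

*Proof.* Choose $y$ uniformly. The translated skeleton meets a given cube of $E$ with probability at most $2^d(2bw/\varepsilon)^{d-j}=\tau^2/t_j$. There are fewer than $t_j/\tau^2$ such cubes. ∎

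**Lemma B.2.** *If $\mathcal B$ contains no $k$-chain and $4bkw\le\varepsilon$, then $\Psi(\Sigma_{d-1}(\eta))$ misses $E$ for some $\varepsilon$-deformation $\Psi$.*

*Proof.* Fix a grid hyperplane $\{x_i=a\}$ with $a\in\eta\mathbb Z$, and measure lengths in units of $w$. Write a point as $(y,x')$, where $y$ is its height above the hyperplane. To each $z=(y_z,z')\in\mathcal B$ attach the tent
$$\phi_z(x')=y_z+2b-|x'-z'|/4 .$$
The cube of $z$ lies strictly below this tent.

Start from $\phi=0$. As long as the graph of $\phi$ meets the cube of some $z\in\mathcal B$, replace $\phi$ by $\phi\vee\phi_z$. No site is used twice, so the process stops. The final function is $\frac14$-Lipschitz, and its graph misses $E$.

Every used site has $y_z\ge-b$. If its cube met the graph at height zero, then $y_z\le b$, and we call $z$ a root. Otherwise its cube met the tent of an earlier site $v$, which we call its parent. In that case
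$$-|z'-v'|/4\le y_z-y_v\le4b-|z'-v'|/4 .$$
Suppose that $z_1,\dots,z_k$ is a line of descent starting at a root. Summing the right inequality gives $\sum|z'_{m+1}-z'_m|\le16bk$. The two inequalities together then bound the total variation of the heights by $8bk$. So this line would be a $k$-chain.

Hence all lines of descent have fewer than $k$ members, and $0\le\phi\le4bk$. In the original units we obtain a function $\phi_{i,a}$ with values in $[0,\varepsilon]$.

Let $\chi$ equal one on $[-\frac14,\frac14]$, vanish outside $[-\frac12,\frac12]$, and be linear in between. Define a vector field $v$ by
$$v_i(x)=\sum_{a\in\eta\mathbb Z}\phi_{i,a}(x')\,\chi\big((x_i-a)/\eta\big),$$
where $x'$ omits the $i$th coordinate. Then $|v|\le\varepsilon$, and $v$ has Lipschitz constant at most $\frac14+4\varepsilon/\eta<1$. If $x_i-v_i(x)=a\in\eta\mathbb Z$, then $x_i=a+\phi_{i,a}(x')$, so $x\notin E$. Take $\Psi=(\mathrm{id}-v)^{-1}$. ∎

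### B.2 Proof of Theorem 3.2

*The estimator $\widehat g$.* By Lemma 2.1(i), a derivative of $\widehat g$ of order $m$ has variance at most $CH^{-2m-\kappa-d}/n$ at each point of $\Pi_1$. The Sobolev inequality on cubes of side $H$ gives
$$\mathbb E\|\widehat g-K_H*g\|_\infty^2\lesssim H^{-\kappa-2d}/n\lesssim N^{\kappa/4+d/2}/n .$$
Therefore, with probability at least $1-\alpha/2$,
$$\|\widehat g-K_H*g\|_\infty\le\varepsilon\delta/2.\tag{B.2}$$
The derivatives of $g_\delta$ are bounded uniformly in $\delta$, and $w^s\le\delta$. Thus, for $g=g_\delta$,
$$\|g_\delta-K_H*g_\delta\|_\infty+\max_z|\Delta_z|\lesssim H^{4(b+d)}\le\delta w^d.\tag{B.3}$$

*The case $j\le d/2$.* By Lemma 2.1(i), the covariance matrices of $\widehat\Delta'$ and $\widehat\Delta''$ have operator norm at most $\sigma^2=Cw^{-\kappa-d}/n$. The statistic $V=\sum_z\widehat\Delta_z'\widehat\Delta_z''$ has mean $\|\Delta\|^2$ and variance at most $2\sigma^2\|\Delta\|^2+\sigma^4\#I$. Moreover,
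$$\sigma^2(\#I)^{1/2}/t_j\asymp N^{\kappa+d/2+j}/(n\delta^2).$$
By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$\big|V-\|\Delta\|^2\big|\le\tfrac14\big(\|\Delta\|^2\vee t_j\big).$$
On this event, reporting implies $\|\Delta\|^2<t_j$. Lemma B.1, (B.1) and (B.2) then give (i). Under $g_\delta$, (B.3) shows that $\|\Delta\|^2\le t_j/4$, so $\widehat g$ is reported on the same event. With (B.2) and (B.3), this gives (ii).

*The case $j>d/2$.* A $k$-chain is determined by its first site, a walk of $24bk$ steps from $\{-1,0,1\}^d$, and a subset of the times of this walk. So there are at most $C^kw^{-d}$ pairs consisting of a chain and a choice of $k$ signs.

Apply Bernstein's inequality, with both parts of Lemma 2.1, to each signed sum. The probability that
$$k^{-1}\sum_i|\widehat\Delta_{z_i}-\Delta_{z_i}|>\tau/4\quad\text{for some }k\text{-chain}$$
is then at most $C^kw^{-d}\exp(-ckn\delta^2w^{\kappa+d})$. For both choices of $k$, this is at most $\alpha/2$.

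Outside this event, reporting implies that $\mathcal B$ contains no $k$-chain. For $j=d$ this means $E=\emptyset$. For $j<d$, Lemma B.2 applies, and $\Sigma_j(\eta)\subset\Sigma_{d-1}(\eta)$. Assertion (i) follows as before. Under $g_\delta$ we have $\max_z|\Delta_z|\le\tau/4$ by (B.3), which gives (ii). ∎

### B.3 The upper bound in Theorem 3.1

Choose $\eta$ so that (3.1) holds with $j=\ell$. Let $\varepsilon\le\eta/(32d)$ satisfy $3\varepsilon+\omega(\varepsilon)\le\eta$.

For $\ell\ge1$, use the test of Section 3.4 with $j=\ell$. It has level $\alpha$. Suppose that the event in Theorem 3.2(ii) occurs and the test does not reject. Then there are $G\in\mathcal H^\varepsilon$ and an $\varepsilon$-deformation $\Psi$ with $|G-f|\le3\varepsilon$ on $\Psi(\Sigma_\ell(\eta))$. It follows that
$$G\circ\Psi\in\mathcal H^{2\varepsilon}\subset\mathcal H^\eta\qquad\text{and}\qquad|G\circ\Psi-f|\le\eta\ \text{ on }\Sigma_\ell(\eta).\tag{B.4}$$
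This contradicts (3.1).

For $\ell=0$, take a smooth probability density $K^+$ supported in $[-\varepsilon,\varepsilon]^d$. By Lemma 2.1, $C\delta^{-2}$ observations suffice to estimate all the averages $K^+*G(\eta z)$ to within $\varepsilon$ with probability $1-\alpha$. Indeed, only boundedly many of them can be nonzero. Reject if the vector of estimates is at distance more than $\varepsilon$ from the set of averages of null profiles. This test has level $\alpha$.

Suppose that the estimates are accurate under $g_\delta$ and the test does not reject. Then some $G\in\mathcal H^\varepsilon$ has all its averages within $3\varepsilon$ of those of $f$. By the intermediate value theorem, $G(x_z)=K^+*G(\eta z)$ for some $x_z$ with $|x_z-\eta z|\le\varepsilon$. The multilinear interpolant of the displacements $x_z-\eta z$ has Lipschitz constant at most $2d\varepsilon/\eta<1$. It defines an $\varepsilon$-deformation $\Psi$ with $\Psi(\eta z)=x_z$. This again gives (B.4), a contradiction. ∎

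## C Proof of the lower bound in Theorem 3.1

Let $\varepsilon\le1$. Choose $r_0,c_0>0$ such that $f,f_0\ge c_0$ on $\Omega_{2r_0}$. Lemma 2.2 then applies to $g_\delta$ and $A=\Omega_{r_0}$, uniformly in $\delta$. Take $L_0$ so large that $g_\delta\in\mathcal C(s,L/2)$. It suffices to find a mixture of null laws whose $\chi^2$-divergence from $\mathbb P^n_{g_\delta}$ is less than $(1-2\alpha)^2$.

Suppose first that $\ell=0$. Pick $u\in\mathcal H$ and a smooth $p$ supported in $\Omega_{r_0}$, with $\int p=0$ and $|f+p-u|\le\varepsilon$ on $\Omega$. For small $\delta$, the function $g_\delta+\delta p$ is a null density, and $\mathcal I(\delta p,\delta p)\lesssim\delta^2$. Hence $n^*\gtrsim\delta^{-2}$. For the remaining $\delta$ this follows from $n^*\ge1$.

From now on, $\ell\ge1$.

### C.1 A null shape that can be squeezed

Put $\varepsilon'=\varepsilon/(4M)$. Fix a dyadic $\eta$ with
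$$6\eta\le r_0,\qquad5\eta+\omega(\eta)\le\min(\varepsilon/2,\ \varepsilon'c_0).$$

**Lemma C.1.** *There are $\eta_1\in(0,\eta/2)$ and a Lipschitz function $h_0$, supported in $\Omega_{3\eta}$ and vanishing within distance $\eta_1$ of $\Sigma_{\ell-1}(\eta)$, with the following property. Let $\Gamma$ be an $\eta$-deformation, and let $p$ be continuous and supported in $\Omega_{r_0}$, with $\|p-h_0\circ\Gamma\|_\infty\le\eta$. Then $f+p\in\mathcal H^\varepsilon$ and $0\le f+p\le M+1$.*

*Proof.* Dimension $\ell-1$ does not refute $\mathcal H$. So there are a continuous $G_0$, a function $u\in\mathcal H$ and an $\eta$-deformation $\Phi_0$ with
$$|G_0\circ\Phi_0-u|\le\eta\ \text{ on }\Omega,\qquad|G_0-f|\le\eta\ \text{ on }\Sigma_{\ell-1}(\eta).$$
After truncating $G_0$ and $u$, we may assume $0\le G_0\le M$. After multiplying $G_0-f$ by a cutoff that equals one on $\Omega_\eta$, we may assume $G_0=f$ outside $\Omega_{2\eta}$.

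Soft-threshold $G_0-f$ at level $2\eta$, and then mollify it slightly. This produces a smooth $h_1$ that is supported in $\Omega_{3\eta}$, vanishes near $\Sigma_{\ell-1}(\eta)$ and satisfies $\|f+h_1-G_0\|_\infty\le3\eta$. For $h_0=(1-\varepsilon')h_1$ we obtain
$$\|f+h_0-G_0\|_\infty\le3\eta+\varepsilon/4,\qquad\varepsilon'f-3\eta\le f+h_0\le M+3\eta .$$
Now $f+p$ differs from $(f+h_0)\circ\Gamma$ by at most $\eta+\omega(\eta)$. This gives the bounds on $f+p$ on $\Omega_{r_0}$, and elsewhere $p=0$. It also shows that $(f+p)\circ\Gamma^{-1}\circ\Phi_0$ is within $\varepsilon$ of $u$ on $\Omega$. Finally, $\Gamma^{-1}\circ\Phi_0$ is a $2\eta$-deformation and $2\eta\le\varepsilon$. ∎

Let $\mathbb D=\eta(\mathbb Z+\frac12)$. For $0<v\le\eta/4$, let $Q_v:\mathbb R\to\mathbb R$ be the piecewise linear map determined by
$$Q_v(0)=0,\quad Q_v(\eta/2-v)=\eta_1,\quad Q_v(\eta/2+v)=\eta-\eta_1,\quad Q_v(t+\eta)=Q_v(t)+\eta .$$
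It is increasing and $(\eta/v)$-Lipschitz, and it moves points by at most $\eta/2$. Since $h_0$ vanishes near $\Sigma_{\ell-1}(\eta)$,
$$h_0\big(Q_{v_1}(y_1),\dots,Q_{v_d}(y_d)\big)\ne0\ \Longrightarrow\ \operatorname{dist}(y_i,\mathbb D)\le v_i\text{ for at least }\ell\text{ indices }i.\tag{C.1}$$

### C.2 The random perturbation

In this appendix $w=2^{-J}$, with $J$ chosen below. Let $\Lambda(x)=\prod_i(1-|x_i|)_+$, and let the $\xi_{ijz}$ be independent and uniform on $[-1,1]$. Define $\Phi=(\Phi_1,\dots,\Phi_d)$ by
$$\Phi_i(x)=x_i+\sum_{j=0}^Ja_j2^jw\sum_{z\in\mathbb Z^d}\xi_{ijz}\,\Lambda\Big(\frac x{2^jw}-z\Big).$$
Here $a_0=a$, and for $j\ge1$,
$$a_j=\begin{cases}a\,2^{-(J-j)/(4\ell)},&\ell<d/2,\\a/J,&\ell=d/2,\\a\,2^{-j/(4\ell)},&\ell>d/2.\end{cases}$$
The constant $a>0$ does not depend on $J$ and is so small that $\sum_ja_j\le\eta/(8d)$. Then $\Phi-\mathrm{id}$ is bounded by $\eta/8$ and is $\frac14$-Lipschitz. Let $\bar\Phi$ be the same map without the level $j=0$, and let $\mathcal G$ be the $\sigma$-field generated by the levels $j\ge1$.

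For a small constant $\rho>0$, let $\Gamma$ have coordinates $\Gamma_i=Q_{\rho w}\circ\Phi_i$. It is an $\eta$-deformation. With the kernel $K$ of Section 3.4, put
$$h=h_0\circ\Gamma,\qquad\zeta=h-\mathbb E[h\mid\mathcal G],\qquad p=(K_{\rho^2w}-K_w)*\zeta .$$
We claim that $\|p-h\|_\infty\le C\rho$, with $C$ independent of $\rho$ and $w$. There are three terms to bound.

1. The function $h$ is $C/(\rho w)$-Lipschitz. Hence $\|K_{\rho^2w}*h-h\|_\infty\le C\rho$.
2. By (C.1), $h(x)\ne0$ requires $\operatorname{dist}(\Phi_i(x),\mathbb D)\le\rho w$ for some $i$. The map $x_i\mapsto\Phi_i(x)$ increases with slope between $3/4$ and $5/4$. So $\{h\ne0\}$ fills a fraction at most $C\rho$ of any cube of side $2w$, and $\|K_w*h\|_\infty\le C\rho$.
3. Some variable of level zero enters $\Phi_i(x)$ with a coefficient between $2^{-d}aw$ and $aw$. Thus $\mathbb P(h(x)\ne0\mid\mathcal G)\le C\rho$, and $\|\mathbb E[h\mid\mathcal G]\|_\infty\le C\rho$.

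This proves the claim. Fix $\rho$ so that $\|p-h\|_\infty\le\eta$.

The function $p$ is supported in $\Omega_{5\eta}$, has integral zero, and has Hölder constant at most $C(\rho^2w)^{-s}$. Choose $w\asymp1/N$ so that $\delta p$ has Hölder constant at most $L/2$. By Lemma C.1, every realization of $g_\delta+\delta p$ belongs to the null hypothesis (3.2).

### C.3 Reduction to an intersection count

The vanishing moments of $K$ give
$$|\mathcal F(K_{\rho^2w}-K_w)(\xi)|^2\lesssim\min(1,\|w\xi\|^{2d})\le\|w\xi\|^\kappa .$$
By Lemma 2.2, we can therefore write $\mathcal I(\delta p,\delta p')=\langle W\zeta,\zeta'\rangle$. Here $W$ is a fixed self-adjoint operator on $L^2(\Omega_{4\eta})$ with $0\le W\le C\delta^2w^\kappa$, and primes denote independent copies.

With $m_k=\mathbb E\,\zeta^{\otimes k}$, we have
$$0\le\mathbb E\langle W\zeta,\zeta'\rangle^k=\langle W^{\otimes k}m_k,m_k\rangle\le(C\delta^2w^\kappa)^k\,\mathbb E\langle\zeta,\zeta'\rangle^k .$$
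Put $\mu=n\delta^2w^{\kappa+d}$. Expanding the $n$th power in Lemma 2.2 gives
$$1+\chi^2\le\mathbb E\exp\big(C\mu w^{-d}\langle\zeta,\zeta'\rangle\big).\tag{C.2}$$

Consider the sites $z$ whose cell $wz+[0,w)^d$ meets $\Omega_{r_0}$. Call such a site *active* if at least $\ell$ coordinates of $\bar\Phi(wz)$ are within $3w$ of $\mathbb D$. The set $\mathcal A$ of active sites is $\mathcal G$-measurable. On the cell of $z$ we have $|\Phi-\bar\Phi(wz)|\le2w$, whatever the variables of level zero are. By (C.1), $\zeta$ vanishes outside the active cells.

Condition on $\mathcal G$ and $\mathcal G'$. The integral of $w^{-d}\zeta\zeta'$ over a cell is then bounded and has mean zero. It depends only on the level-zero variables at the corners of that cell. These integrals are therefore independent within each of the $2^d$ parity classes of sites. Hölder's inequality across the classes and Hoeffding's lemma within them give
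$$1+\chi^2\le\mathbb E\exp\big(C\mu^2\,\#(\mathcal A\cap\mathcal A')\big).\tag{C.3}$$

### C.4 The number of common active sites

Let $\pi_j=(a_j2^j)^{-\ell}$ and $\Xi=\sum_{j=0}^J2^{jd}\pi_j^2$. The choice of the $a_j$ gives
$$1\le\Xi\lesssim\begin{cases}N^{d-2\ell},&\ell<d/2,\\(\log N)^{d+1},&\ell=d/2,\\1,&\ell>d/2.\end{cases}\tag{C.4}$$

**Lemma C.2.** *For every $k\ge1$, the sum over all sets $X$ of $k$ sites satisfies $\sum_X\mathbb P(X\subset\mathcal A)^2\le(C\Xi)^k$.*

*Proof.* For $r\ge1$, let $j(r)$ be the largest $j\in\{0,\dots,J\}$ with $2^{j+1}\le r$, or zero if there is none. Order $X$ arbitrarily. Give the first site the level $j_z=J$. Give each later site $z$ the level $j_z=j(r_z)$, where $r_z$ is its distance to the nearest earlier site. We first show that
$$\mathbb P(X\subset\mathcal A)\le C^k\prod_{z\in X}\pi_{j_z}.\tag{C.5}$$

There are at most $2^{dk}$ ways to specify, for each site, $\ell$ coordinates that are close to $\mathbb D$. Fix one of them. Since $|\bar\Phi-\mathrm{id}|\le\eta/8$, each requirement confines some $\bar\Phi_i(wz)$ to a deterministic interval of length $6w$. Discard the requirements of the sites with $j_z=0$. This is allowed because $\pi_0\ge1$.

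For a remaining requirement $(i,z)$, select the variable with coordinate $i$ and level $j_z$ whose node is nearest to $wz$. Its hat function is at least $2^{-d}$ at $wz$. It vanishes at all earlier sites, because they are at distance at least $2^{j_z+1}w$.

Condition on all unselected variables. The constrained quantities are then an affine function of the selected ones. The matrix of this function is triangular, with diagonal entries at least $2^{-d}a_{j_z}2^{j_z}w$. A change of variables bounds the conditional probability by a factor $C/(a_{j_z}2^{j_z})$ for each requirement. This proves (C.5).

Joining each later site to a nearest earlier one gives a spanning tree of $X$. Consequently,
$$\mathbb P(X\subset\mathcal A)^2\le C^k\pi_J^2\sum_{\text{trees on }X}\ \prod_{\text{edges }\{z,v\}}\pi^2_{j(|z-v|)} .$$
There are at most $C2^{Jd}$ sites. For a fixed site $z$, we have $\sum_{v\ne z}\pi^2_{j(|z-v|)}\lesssim\Xi$. Now sum over ordered $k$-tuples, removing the leaves of each tree one at a time. By Cayley's formula,
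$$\sum_X\mathbb P(X\subset\mathcal A)^2\le C^k\,\frac{k^{k-2}}{k!}\,2^{Jd}\pi_J^2\,\Xi^{k-1}\le(eC\Xi)^k .\qquad∎$$

### C.5 Conclusion

Let $y=e^{C\mu^2}-1$, with the constant from (C.3). By Lemma C.2,
$$1+\chi^2\le\mathbb E(1+y)^{\#(\mathcal A\cap\mathcal A')}=\sum_Xy^{\#X}\,\mathbb P(X\subset\mathcal A)^2\le\sum_{k\ge0}(Cy\Xi)^k .$$
Thus $\chi^2<(1-2\alpha)^2$ when $\mu^2\Xi$ is below a small constant. This shows
$$n^*\gtrsim\delta^{-2}N^{\kappa+d}\,\Xi^{-1/2}.$$
By (C.4), this is the assertion for $1\le\ell<d$.

Let $\ell=d$. Then $\bar\Phi$ maps $wz$, for each active site $z$, to within $3w$ of one of boundedly many points of $\mathbb D^d$. Since $\bar\Phi$ is bi-Lipschitz, $\#\mathcal A\le C$. By (C.5) with $k=1$,
$$\mathbb P(\mathcal A\cap\mathcal A'\ne\emptyset)\lesssim2^{Jd}\pi_J^2\lesssim N^{1/2-d}.$$
Inequality (C.2) now gives $\chi^2\le Ce^{C\mu}N^{1/2-d}$. This is small for $\mu\le c\log N$, so $n^*\gtrsim\delta^{-2}N^{\kappa+d}\log N$. ∎

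## D Proof of Theorem 3.3

*Part (i).* Consider the polynomials $\beta\mapsto\mathbb E[v(\mathbf X)\langle\beta,\mathbf X\rangle^k]$, where $v$ is bounded with compact support. A linear functional that annihilates all of them annihilates $\langle\cdot,x\rangle^k$ for every $x$ in the support of $\mathbf X$. By the support condition and homogeneity, it does so for every $x\in\mathbb R^d$. These polynomials therefore exhaust the homogeneous polynomials of degree $k$.

It follows that every polynomial in $\boldsymbol\beta\in\Pi$ has a bounded unbiased estimator. By the Weierstrass theorem, the averages in Appendix B.3 can be estimated to within $\varepsilon$ from a number of observations that does not depend on $L$. The argument given there for $\ell=0$ now applies.

*Part (ii).* Take $h_0$ from Lemma C.1, which does not involve the design. Let $h=h_0\circ\Gamma$, where
$$\Gamma_2(x)=Q_{\rho w}(x_2),\qquad\Gamma_i(x)=Q_{\rho\eta}\big(x_i+\eta\operatorname{dist}(x_2/w,\mathbb Z)\big)\quad(i\ne2).$$
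This $\Gamma$ is an $\eta$-deformation. The function $h$ is $C/\rho$-Lipschitz in $x_1$ and $C/(\rho w)$-Lipschitz overall. By (C.1), it is nonzero on a fraction at most $4d\rho$ of each segment of length $w$ parallel to the second axis.

Let $m\ge2$ be even and let $0<r\le\eta$. Let $\varphi$ be the density of a sum of $m$ independent uniform variables on $[-r/m,r/m]$. Then $\varphi\le\varphi(0)$, $\varphi(0)\ge1/(2r)$ and $0\le\mathcal F\varphi(t)\le(m/(r|t|))^m$. With $t_0=em/r$, this implies
$$\sup_{|t|\ge t_0}\mathcal F\varphi(t)\le e^{-m},\qquad\int_{|t|\ge t_0}\frac{\mathcal F\varphi(t)}{2\pi\varphi(0)}\,dt\le Ce^{-m}.\tag{D.1}$$

Take a real Schwartz function $\chi$ on $\mathbb R$ with $0\le\mathcal F\chi\le1$ and $\mathcal F\chi=1$ on $[-2,2]$. Put
$$\phi(t)=w^{-1}\chi(t/w)\,\varphi(t)/\varphi(0).$$
Then $\mathcal F\phi$ is the convolution of $\mathcal F\chi(w\,\cdot)$ with the probability density $\mathcal F\varphi/(2\pi\varphi(0))$. If $x_0:=1/(wt_0)\ge1$, then (D.1) gives
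$$|1-\mathcal F\phi(t)|\le Ce^{-m}\qquad\text{for }|t|\le1/w.\tag{D.2}$$

Write $*_i$ for convolution in the $i$th coordinate, and define
$$p_1=K_{rw}*\big(\varphi*_1(h-\phi*_2h)\big).$$
The thin support of $h$ and the decay of $\chi$ give $\|\phi*_2h\|_\infty\le C\rho$. The Lipschitz bounds then give $\|p_1-h\|_\infty\le C\rho+Cr/\rho$. Fix first $\rho$ and then $r$ so that this is at most $\eta/2$.

By (D.2), $|\int p_1|\lesssim e^{-m}$. Let $p$ be $p_1$ minus $\int p_1$ times a fixed smooth density supported in $\Omega$. For a suitable $w\asymp1/N$ and large $m$, Lemma C.1 shows that $f+p$ is a null density.

Let $\theta$ be a direction with $|\theta_2|\le x_0|\theta_1|$. For every $t$, either $|t\theta_1|\ge t_0$ or $|t\theta_2|\le1/w$. By (D.1) and (D.2),
$$|\mathcal Fp_1(t\theta)|\lesssim e^{-m}|\mathcal FK(rwt\theta)| .$$
Fourier inversion and the bounded support of $p$ give $\|Rp(\cdot,\theta)\|_1\lesssim Ne^{-m}$. For one observation, the total variation distance between $\mathbb P_f$ and $\mathbb P_{f+p}$ is therefore at most
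$$CNe^{-m}+\mathbb P(|X_2|>x_0),\qquad\text{where }x_0\asymp N/m .$$

Under the tail assumption, take $m\asymp N^{\gamma/(\gamma+1)}$. For bounded $X_2$, take $m$ to be a sufficiently small multiple of $N$. In both cases $x_0\ge1$, and the distance is at most $e^{-cm}$ for large $N$. A test with level $\alpha$ and power $1-\alpha$ requires $ne^{-cm}\ge1-2\alpha$. ∎

## E Proofs of Proposition 4.1 and Corollary 4.2

*Proof of Proposition 4.1.* Each hypothesis is nonempty, uniformly closed and closed under truncation. It suffices to consider small $\eta$.

*Upper bounds on $\ell$.* Suppose that $|G-f|\le\eta$ on $\Sigma_j(\eta)$ and that $|G\circ\Phi-u|\le\eta$ on $\Omega$ for an $\eta$-deformation $\Phi$. Then $|u-f|\le2\eta+\omega(\eta)$ on $\Omega\cap\Phi^{-1}(\Sigma_j(\eta))$. We show that $u\notin\mathcal H$ for the stated $j$.

(a) There are two closed balls in $U$ and an interior point $y$ of their convex hull such that $f(y)$ is less than the minimum of $f$ on the balls. For small $\eta$, the points of $\Phi^{-1}(\eta\mathbb Z^d)$ in the balls have a convex hull that contains a fixed neighborhood of $y$. This neighborhood contains a point of $\Phi^{-1}(\eta\mathbb Z^d)$ at which $u$ is smaller than at all of those points. So some superlevel set of $u$ is not convex.

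(b) Approximate a joining path in $U\cap\{f>\lambda\}$ by a path in $\Sigma_1(\eta)$, and apply $\Phi^{-1}$.

(c) Take linked cycles $Z,Z'$ with $\min_Zf-\max_{Z'}f>t$. Within the union of the grid cubes that it meets, each cycle is homologous to a cycle in the skeleton of its own dimension. For small $\eta$ the two unions are disjoint, so the new cycles are still linked. Their images under $\Phi^{-1}$ show that $P_k(u)>t$.

(d) Take $V$ with $\max_{\overline V}f-\max_{\partial V}f>t$. Replace it by the interior of the union of the grid cubes that meet $\overline V$. The new boundary lies in $\Sigma_{d-1}(\eta)$ and within $\eta$ of $\partial V$. The new closure contains a lattice point within $\eta$ of the maximizer. Applying $\Phi^{-1}$ shows that $P_0(u)>t$.

In case (e), the bound $\ell\le d$ was noted in Section 3.1.

*Lower bounds on $\ell$.* With $j$ one less than the stated value, we construct a function $G$ that equals $f$ on $\Sigma_j(\eta)$ and satisfies $G|_\Omega\in\mathcal H$.

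In case (b), let $G$ vanish on the part in $\Omega$ of a hyperplane that separates the balls and misses $\eta\mathbb Z^d$. In case (e), change $f$ inside one grid cube so that it vanishes on a small sphere and equals $M$ at the center. For (c) and (d), use
$$G=\min\big\{M,\ f+(4M/\eta)\operatorname{dist}(\cdot,\Sigma_j(\eta))\big\}.$$
The distance here is the $(d-j)$th smallest of the numbers $\operatorname{dist}(x_i,\eta\mathbb Z)$.

In case (d), $j=d-2$. From any point $x$, move straight to the center of its grid cube, and then to infinity parallel to the first axis. On the first part $G\ge G(x)-\omega(\eta)$, and on the second part $G=M$. If $x\in\overline V$, this path meets $\partial V$. Hence $P_0(G)\le\omega(\eta)\le t$.

In case (c), suppose first that $j<d-k-1$. Let $Z,Z'$ be cycles with $\min_ZG-\max_{Z'}G>2\omega(\eta)$. Then $G<M$ on $Z'$, so $Z'$ lies within $\eta/4$ of $\Sigma_j(\eta)$.

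Consider the piecewise linear map of $\mathbb R$ that collapses the $\eta/4$-neighborhood of each point of $\eta\mathbb Z$ to that point and fixes the midpoints. Apply it to all coordinates. The straight homotopy from the identity to this map does not increase the distance to $\Sigma_j(\eta)$, and it carries $Z'$ into $\Sigma_j(\eta)$. The resulting cycle has dimension above $j$, so it bounds in the union of the $j$-faces that it meets.

Altogether, $Z'$ bounds in $\{G\le\max_{Z'}G+2\omega(\eta)\}$. This set is disjoint from $Z$, so the two cycles are not linked. Thus $P_k(G)\le2\omega(\eta)\le t$. If instead $j<k$, use $G=\max\{0,f-(4M/\eta)\operatorname{dist}(\cdot,\Sigma_j(\eta))\}$ and exchange the roles of $Z$ and $Z'$. ∎

*Proof of Corollary 4.2.* The upper bounds follow from $\mathcal H^0\subset\mathcal H^\varepsilon$.

For the lower bounds, let $\widetilde{\mathcal H}$ be the hypothesis of the same type on a slightly larger box on which $f$ and $f_0$ are still positive. In it, replace $t$ by $t/2$, or in case (b) replace $\lambda$ by $\lambda/2$ and enlarge the balls slightly. By Proposition 4.1, the witness dimension is unchanged.

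Deformations preserve paths, boundaries and linking numbers modulo 2. For small $\varepsilon$, the inverse of an $\varepsilon$-deformation maps $U$ into the larger box, and it maps the balls into the larger balls. Hence $\widetilde{\mathcal H}^\varepsilon\subset\mathcal H^0$ for small $\varepsilon$, and the lower bounds for $\widetilde{\mathcal H}^\varepsilon$ apply to $\mathcal H^0$. ∎
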